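\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\method}{\textsc{CodedKV}\xspace}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\addr}{addr}
\DeclareMathOperator{\simi}{sim}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\poly}{poly}

\title{\method: Query-Adaptive Attention\\ Beyond the Hashing Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query-adaptive decoding scores clusters of the key--value (KV) cache and opens only a few of them. We ask how little such a method can read if it must be accurate for every cache and every query. Suppose that there are $N$ tokens and that the norms bound the logits by $c\ln N$. For large $c$, eviction saves nothing in the worst case. Hashing reads $N^{1-\Theta(1/c)}$ entries, which is optimal in the standard model of hashing-based search. We show that this barrier can be broken. For any $\gamma\in(0,1/4]$, our data structure \method has size about $N^{1+\gamma}$ and approximates attention in time about $N^{1-\gamma/O(c^{1/3}\log^6c)}$, for all queries simultaneously. Its main ingredient is a joint encoding of the summaries of many clusters, from which a high-degree polynomial score of every cluster is recovered exactly with few reads per cluster. The same construction answers $(1+\epsilon)$-approximate near neighbor queries in time about $N^{1-\gamma\epsilon^{1/3}/O(\log^6(1/\epsilon))}$. To our knowledge, this is the first data structure that beats the optimal time--space trade-off of locality-sensitive hashing by a polynomial factor. An exponent of order $\epsilon^{1/3}$ was previously known only when many queries are given together.
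\end{abstract}

\section{Introduction}
At each decoding step, an attention head compares one new query with all cached keys. Usually a small part of the cache carries most of the weight, but that part changes from query to query. Many systems therefore keep the whole cache, divide it into clusters, and consult a summary of each cluster before opening it~\citep{quest,multipole,refinekv}.

Such a system is only as good as its summaries. RefineKV~\citep{refinekv} measures this directly. It bounds the error of each cluster in terms of the largest logit deviation inside the cluster, and estimates that deviation from a bounding box. With the box, its error bound is weaker than the trivial bound on more than $99\%$ of the heads examined. With an oracle that scans the keys, this figure falls to at most $5\%$, and accuracy at the smaller token budget rises by $6.5$ points. Its authors leave the design of sharper summaries open. We study the question behind that one: \textit{how cheaply can one decide, for every cluster, whether it hides a key that matters to the current query?}

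In high dimension, the known worst-case answers come from hashing. Let $\rho=c\ln N$ be the product of the query and key norms, after the usual scaling. Hashing with polynomial memory reads $N^{1-\Theta(1/c)}$ keys. This cannot be improved by any method that stores the keys falling in preselected regions and scans some of the resulting lists~\citep{alrw}. For batches of queries, much better similarity search is possible. One gives each cluster a polynomial score, and evaluates all scores for all queries by fast matrix multiplication~\citep{valiant,acw}. A decoder has no such batch, since each query depends on the previous answer. For a single query, one polynomial score has far more coefficients than its cluster has keys.

We remove the need for a batch by sharing work across clusters. We prove that many polynomials can be stored jointly so that all of them can be evaluated at one point with few reads per polynomial (Lemmas~\ref{lem:core} and~\ref{lem:tensor}). The proof is short and does not use fast matrix multiplication. Up to lower-order factors, and with memory $N^{1+\gamma}$, it gives three results.
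\begin{itemize}
\item Attention over an arbitrary cache can be approximated in time $N^{1-\gamma/O(c^{1/3}\log^6c)}$ per query (Theorem~\ref{thm:attention}).
\item Euclidean $(1+\epsilon)$-approximate near neighbor search takes time $N^{1-\gamma\epsilon^{1/3}/O(\log^6(1/\epsilon))}$ per query, where hashing takes $N^{1-\Theta(\epsilon)}$ (Theorem~\ref{thm:ann}).
\item On the random instance behind the hashing lower bound, contiguous clusters suffice for time $N^{1-\gamma/O(\log^6c)}$ (Theorem~\ref{thm:planted}).
\end{itemize}
These bounds count computation as well as memory reads. They are asymptotic and their constants are large. We do not claim a practical speedup.

\section{Motivation: From Eviction to Hashing and Beyond}
\label{sec:motivation}
The cache consists of keys and values $\bk_i,\bv_i\in\R^d$ for $1\le i\le N$, where $N\ge2$. We move the factor $1/\sqrt d$ and the largest key norm into the query, and we rescale the values. Thus $\|\bk_i\|\le1$, $\|\bv_i\|\le1$ and $\|\bq\|\le\rho=c\ln N$, in the Euclidean norm. The attention output is
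\begin{equation}
\bo(\bq)=\sum_{i=1}^N p_i\bv_i,
\qquad
p_i=\frac{e^{\bq^\top\bk_i}}{\sum_{j}e^{\bq^\top\bk_j}} .
\end{equation}

\textit{Can one fixed subset serve all queries?} In high dimension, such a subset must have size at least of order $e^{\rho}=N^c$ in the worst case, unless it is essentially the whole cache~\citep{lak}. For $c>1$, a worst-case saving therefore has to come from adapting to the query.

\textit{How far does hashing go?} Consider the \emph{planted instance} with correlation $\beta\in(0,1)$. It has $N$ uniformly random points of $\{\pm1\}^d$, where $d=\omega(\log N)$ and $d=N^{o(1)}$. The query is a copy of a random one of them, with each coordinate flipped independently with probability $(1-\beta)/2$. This is a needle-in-a-haystack instance of attention. Scale the points to unit keys, and scale the query to norm $c\ln N$ with $c=3/\beta$. With high probability the planted logit is $(3\pm o(1))\ln N$ and all other logits are $o(\ln N)$ in absolute value. The planted token then has weight $1-o(1)$.

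A \emph{list-of-points} data structure fixes possibly random regions of space, independently of the data, and stores the list of data points in each region. A query determines a set of lists and scans them. Space is the number of lists plus their total length, and query time is the same count for the scanned lists. The model includes locality-sensitive hashing and filtering.

\begin{theorem}[\citealp{alrw}]
\label{thm:alrw}
Fix $\beta\in(0,1)$. If a list-of-points data structure finds the planted point with probability $2/3$, using space $N^{1+u}$ and query time $N^{\tau}$, then $\sqrt\tau+\beta\sqrt u\ge\sqrt{1-\beta^2}-o(1)$.
\end{theorem}

The original statement uses the approximation factor $1/(1-\beta)$ in place of $\beta$. The same paper attains this trade-off on worst-case data by data-dependent hashing. For any fixed $u$ the theorem gives $\tau\ge1-O(\beta)=1-O(1/c)$. To do better, \textbf{a method has to rule out keys that it never separates from the query geometrically.}

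\section{Deciding What to Access: From Joint Summaries to Cluster Scores}
\label{sec:scores}

\subsection{Joint Summaries}
Suppose first that the score of a cluster is a linear function of a vector $y\in\{0,1\}^n$ computed from the query. Evaluating one score reads $n$ coefficients. A table of all answers needs one read but has $2^n$ entries. \textit{Can we have about one read per score from a much smaller table?} We can, if many scores are stored together.

\begin{lemma}[Core Lemma: joint evaluation of linear scores]
\label{lem:core}
Let $n=2^m$ with $m\ge1$. There are finite sets $X$ and $\mathcal A$, an integer $B$ with $(1-1/n)|X|\le B\le|X|$, maps $\addr_x:\{0,1\}^n\to\mathcal A$, row vectors $A_{x,a}\in\Q^{nB}$ for $x\in X$ and $a\in\mathcal A$, and a matrix $\Pi\in\Q^{B\times X}$ with the following property. Let $A(y)$ be the matrix whose row $x$ is $A_{x,\addr_x(y)}$. Then
\begin{equation}
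\label{eq:core}
\boxed{\ \Pi\,A(y)=y^\top\otimes I_B\qquad\text{for every }y\in\{0,1\}^n.\ }
\end{equation}
The sizes of $X$ and $\mathcal A$, the time to construct $\Pi$ and all $A_{x,a}$, and the time to evaluate $\addr_x$ are at most $\Lambda=2^{O(m^6)}$.
\end{lemma}

To use the lemma, write the coefficients of $B$ linear scores as a vector $K\in\Q^{nB}$, and store $A_{x,a}K$ at address $a$ of table $x$. A query reads one entry of each table and applies $\Pi$. The result is all $B$ scores, from about $B$ reads.

The idea is as follows. We view the data as polynomials on a grid $X$. The address at $x$ lists several values of the multilinear extension of $y$. For each coordinate $j$, each of these values equals $y_j$ plus terms of positive degree about the point $j$. Applying the majority polynomial to the values gives $y_j$ plus terms of large degree. When we multiply a monomial of typical degree by this estimate, the error consists of monomials of atypical degree. Those span a small subspace that does not depend on $y$, and $\Pi$ annihilates it. Appendix~\ref{app:core} gives the proof.

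Identity~\eqref{eq:core} is preserved by tensor products, and $B/|X|$ is close to $1$. So the lemma extends to scores of high degree with little loss.

\begin{lemma}[Joint evaluation of polynomial scores]
\label{lem:tensor}
Let $f_1,\dots,f_M$ be $\Delta$-linear forms on $(\Q^n)^\Delta$ with $w$-bit integer coefficients. They can be preprocessed in time $M\Lambda^{O(\Delta)}\poly(w,\log M)$ so that, given $y^1,\dots,y^\Delta\in\{0,1\}^n$, all values $f_i(y^1,\dots,y^\Delta)$ are computed exactly from at most
\[
M e^{2\Delta/n}+\Lambda^{\Delta}
\]
table entries. The positions of these entries depend only on the query. The time per entry is $\poly(\Lambda,\Delta,w,\log M)$.
\end{lemma}

\subsection{A Polynomial Risk Score}
\label{sec:score}
We describe closeness by one-bit sketches. Let $(h,h')$ be a random pair of $\{0,1\}$-valued functions, and set
\[
\simi(\bq,\bk)=\Pr[h(\bq)=h'(\bk)].
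\]
We assume that sampling the pair, evaluating it, and computing $\simi$ take time $\poly(d)$. We want to expand the clusters that contain a key with $\simi\ge\theta$, and to skip those whose keys all lie in the band $[\theta-\eta,\theta-\alpha]$. Throughout, $1/\alpha\ge2$ is an integer, and $\theta\in[0,1]$ and $\eta\in[\alpha,1]$ are multiples of $\alpha$. Logarithms written $\log$ are to base $2$. The notation $\tO$ hides a factor $2^{O(\log^6(1/\alpha))}(d\log N)^{O(1)}$.

Let $g=2^\ell$ be the cluster size, where $1\le\ell\le\log N$. Let $n$ be the least power of two above $100/\alpha^4$. Draw $2\ell$ blocks of $n-1$ independent sketches each, and let $F_b(\bq,\bk)$ be the fraction of sketches in block $b$ on which $\bq$ and $\bk$ agree. Let $\lambda$ be the increasing affine map from $[\theta-2\eta,\theta-\alpha/2]$ onto $[-1,1]$, and let $T_D$ be the Chebyshev polynomial of degree $D=\lceil5\sqrt{\eta/\alpha}\,\rceil$. The score of a cluster $C$ is
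\begin{equation}
\label{eq:score}
S_C(\bq)=\sum_{\bk\in C}\ \prod_{b=1}^{2\ell}\varphi\bigl(F_b(\bq,\bk)\bigr),
\qquad
\varphi(F)=1+T_D(\lambda(F))^2 .
\end{equation}
We expand $C$, that is, read its keys, when $S_C(\bq)\ge36^\ell$. Amplifying a gap with Chebyshev polynomials in this way is due to \citet{valiant}. The new point is the cost for a single query.

\begin{lemma}[Cluster test]
\label{lem:test}
Let $H=g^{C_1\sqrt{\eta/\alpha}\,\log^6(1/\alpha)}$, where $C_1$ is a large absolute constant. Cut a list of $M$ keys, $1\le M\le N$, into $\lceil M/g\rceil$ contiguous clusters of size at most $g$. After preprocessing in time $\tO(MH)$, the following hold for each fixed query $\bq$.
\begin{enumerate}
\item Each key with $\simi(\bq,\bk)\ge\theta$ lies in an expanded cluster with probability at least $9/10$.
\item Computing all scores and expanding the selected clusters takes expected time
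\[
\tO\bigl(M/\sqrt g+H+gM_{\mathrm{out}}\bigr),
\]
where $M_{\mathrm{out}}$ is the number of keys in the list with $\simi(\bq,\bk)\notin[\theta-\eta,\theta-\alpha]$.
\end{enumerate}
\end{lemma}

\section{\method: Efficient Score-Guided KV Access}
\label{sec:method}

\textbf{Pipeline Overview.} After prefill, we attach a random perturbation to each key and hash the keys into coarse buckets. We cut each bucket into contiguous clusters and encode their scores jointly. During decoding, a query visits its buckets, recovers the scores of all their clusters, and expands the clusters with high score. The best perturbed key that it finds is a sample from the attention distribution. The output is an average of sampled values.

\textbf{Determining the Expansion Set.} A Chebyshev polynomial is large on both sides of its interval, so keys far below the threshold can also trigger an expansion. Coarse hashing removes almost all keys more than $\eta$ below the threshold, at a memory overhead of $g^{O(1/\eta)}$. The cluster test handles the remaining band, at an overhead of roughly $g^{\sqrt{\eta/\alpha}}$. The two exponents agree at $\eta=\alpha^{1/3}$. The same balance appears in the batch algorithm of \citet{acw}.

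\begin{lemma}[Threshold search]
\label{lem:search}
Let $\theta\ge1/4$, $\gamma\in(0,1/4]$ and $\kappa_\alpha=C_2\,\alpha^{-1/3}\log^6(1/\alpha)$, where $C_2$ is a large absolute constant. Any $N$ keys can be preprocessed in time $\tO(N^{1+\gamma})$ so that, for each fixed query $\bq$, each key with $\simi(\bq,\bk)\ge\theta$ is read with probability at least $1/2$. The expected query time is
\[
\tO\bigl(N^{1-\gamma/\kappa_\alpha}+N^{\gamma}(1+N_{\mathrm{near}})\bigr),
\]
where $N_{\mathrm{near}}$ is the number of keys with $\simi(\bq,\bk)>\theta-\alpha$.
\end{lemma}

\textbf{From Search to Attention.} After adding independent Gumbel variables to the logits, the largest one is distributed according to $(p_i)$. This turns sampling into a search problem~\citep{me}. It also controls $N_{\mathrm{near}}$, however dense the attention is: in expectation, at most $\sqrt N$ perturbed logits are within $\frac12\ln N$ of the largest. So the gap $\alpha$ in Lemma~\ref{lem:search} can be taken of order $1/c$.

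\section{Guarantees}
\label{sec:results}

\subsection{Setup}
We work in the RAM model. Arithmetic and elementary functions on the real input vectors, and sampling from standard distributions, have unit cost. Table entries are exact rational numbers, and operations on them are charged by bit length. Each preprocessing time also bounds the memory, and each query time also bounds the reads. For a large absolute constant $C_0$, write
\[
\kappa(c)=C_0\,c^{1/3}\log^6c,
\qquad
W(c,\epsilon)=2^{C_0\log^6c}\,\bigl(d\log N/\epsilon\bigr)^{C_0}.
\]
For fixed $c$ and $\epsilon$, and $d=N^{o(1)}$, we have $W=N^{o(1)}$.

\subsection{Main Results}

\begin{theorem}[Attention]
\label{thm:attention}
Let $c\ge3$, $\gamma\in(0,1/4]$ and $\epsilon\in(0,1)$. Every KV cache can be preprocessed in time $N^{1+\gamma}\,W(c,\epsilon)$ into a data structure that computes an estimate $\widehat\bo(\bq)$ in worst-case time
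\[
N^{1-\gamma/\kappa(c)}\,W(c,\epsilon).
\]
With probability at least $1-1/N$ over the preprocessing,
\[
\|\widehat\bo(\bq)-\bo(\bq)\|\le\epsilon
\qquad\text{for all $\bq$ with }\|\bq\|\le c\ln N .
\]
\end{theorem}

The theorem makes no assumption about sparsity or about the geometry of the keys. It covers all queries at once, so a query may depend on earlier outputs. It also allows $c$ to grow. For polylogarithmic $d$ and $1/\epsilon$, the saving is superpolylogarithmic whenever $\rho\le(\log N)^{4-\delta}$ for a fixed $\delta>0$. A saving of $N^{\Theta(1/c)}$ disappears already at $\rho=\log^2N$.

\begin{corollary}[Quantized attention at any temperature]
\label{cor:quantized}
Suppose that keys and queries have integer entries of absolute value at most $b\ge1$, and that the logits are an arbitrary positive multiple of their inner products. For $\epsilon\ge1/N$, the guarantee of Theorem~\ref{thm:attention} holds for all such queries, with $c=5b^2d$ and with $W(c,\epsilon/2)$ in the time bounds.
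\end{corollary}

\begin{theorem}[Near neighbor search]
\label{thm:ann}
Let $\epsilon\in(0,1/3]$, $\gamma\in(0,1/4]$ and $r>0$. Any $N$ points of $\R^d$ can be preprocessed in time $N^{1+\gamma}\,W(1/\epsilon,\epsilon)$ so that queries take time $N^{1-\gamma/\kappa(1/\epsilon)}\,W(1/\epsilon,\epsilon)$. For each query within distance $r$ of some data point, a data point within distance $(1+\epsilon)r$ is returned with probability at least $2/3$.
\end{theorem}

Hamming distance is squared Euclidean distance on $\{0,1\}^d$, so Theorem~\ref{thm:ann} also holds there with a larger $C_0$.

\begin{theorem}[Planted instance]
\label{thm:planted}
Fix $\beta\in(0,1)$ and $\gamma\in(0,1/4]$. After preprocessing in time $N^{1+\gamma+o(1)}$, the planted point can be found with probability at least $2/3$ in time
\[
N^{1-\gamma/O(\log^6(2/\beta))+o(1)}.
\]
The clusters are contiguous runs in the original order. A query makes one round of reads from the summaries and one round of expansions.
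\end{theorem}

\textbf{Separation from hashing.} Fix any $\gamma\in(0,1/4]$ and any $u>0$. For all small enough $\beta$, Theorems~\ref{thm:alrw} and~\ref{thm:planted} show that \method with memory $N^{1+\gamma+o(1)}$ is polynomially faster than every list-of-points data structure with memory $N^{1+u}$. The worst-case bounds of Theorems~\ref{thm:attention} and~\ref{thm:ann} also beat that lower bound, for large $c$ and for small $\epsilon$ respectively. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{The saving $s$ in a query time of $N^{1-s+o(1)}$, for logit bound $c\ln N$ with large constant $c$. The hashing row allows any fixed memory exponent $1+u$ with $u>0$.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
Method & Worst case & Planted instance\\
\midrule
Hashing (list-of-points) & $\Theta(1/c)$ & $\Theta(1/c)$\\
\method, memory $N^{1+\gamma+o(1)}$ & $\Omega\bigl(\gamma/(c^{1/3}\log^6c)\bigr)$ & $\Omega\bigl(\gamma/\log^6c\bigr)$\\
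\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Cluster-Based KV Access.} Quest~\citep{quest} scores pages by coordinate-wise extrema, and Multipole Attention~\citep{multipole} uses centroids. RefineKV~\citep{refinekv} derives its score from a bound on the output error. We take the score-then-expand pipeline from these works. Each of their summaries belongs to one cluster and is read in full. Ours are shared among clusters, and the query decides which entries are read.

\textbf{Attention with Guarantees.} \citet{lak} and \citet{streaming} bound the space needed for query-independent compression. \citet{huang} handle arbitrary temperature in fixed dimension. Hashing has been used for kernel sums~\citep{ckns} and for sampling attention~\citep{magicpig}. The Gumbel reduction to inner product search is due to \citet{me}. \citet{zharkov} and \citet{li} study related reductions from attention to retrieval. Building on \citet{rubinstein}, \citet{haverbeck} show under the strong exponential time hypothesis that, with fixed polynomial preprocessing time, the saving in the exponent must tend to zero as $c$ grows. Some dependence on $c$ in Theorem~\ref{thm:attention} is therefore necessary under that hypothesis.

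\textbf{Near Neighbor Search.} Locality-sensitive hashing~\citep{im} and its data-dependent form~\citep{ar,alrw} give query time $N^{1-\Theta(\epsilon)}$ for any fixed memory exponent above one. Lower bounds matching the hashing trade-off are known for list-of-points structures, and for general structures making one or two probes~\citep{ptw,alrw}. Our results show that they do not extend to all data structures. For $N$ queries given together, \citet{valiant} obtained total time $N^{2-\Omega(\sqrt\epsilon)}$, and \citet{acw} improved the saving in the exponent to $\epsilon^{1/3}$ up to a logarithmic factor. Our score and choice of parameters follow these two papers. Our contribution is to obtain their kind of saving for one query at a time.

\textbf{Matrix--Vector Products.} Table lookup~\citep{fourrussians} and covering codes~\citep{rrt} reduce the reads for a linear query by a factor logarithmic in the memory overhead. Larger savings are known over the Boolean semiring~\citep{lw,ckl}, but those methods do not compute sums such as~\eqref{eq:score}. Lemma~\ref{lem:core} uses multilinear extensions in the manner of \citet{bf}. It also uses the fact that monomials of atypical degree span a small space, which underlies the arguments of \citet{smolensky}, \citet{bgkl}, \citet{clp} and \citet{de}.

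\section{Limitations and Future Work}

\textbf{Constants.} The table size $\Lambda$ is enormous even for small $n$, and the advantage over hashing begins only at very large $c$. A small version of identity~\eqref{eq:core} would be needed for any implementation.

\textbf{Memory and updates.} The summaries are larger than the cache by a factor of about $N^\gamma$, and we analyze a fixed cache. We do not know whether hashing can be beaten by a polynomial factor with memory $N^{1+o(1)}$.

\textbf{The optimal exponent.} We prove no matching lower bound. Replacing $\epsilon^{1/3}$ in Theorem~\ref{thm:ann} by a smaller power of $\epsilon$ would also improve the batch bound of \citet{acw}. On the planted instance, batch algorithms save an exponent that does not depend on $\beta$~\citep{valiant}, whereas ours loses a polylogarithmic factor in $1/\beta$.

\section{Conclusion}
Hashing does not mark the limit of query-adaptive KV access. When cluster summaries are encoded jointly, a single query can afford polynomial scores that detect one important key inside a large cluster. This gives faster worst-case data structures for attention and for near neighbor search.

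\appendix

\section{Derivation of the joint summaries}
\label{app:core}

\subsection{Setup}
Index the coordinates of $y\in\{0,1\}^n$ by $j\in\{0,1\}^m$. The multilinear extension of $y$ is
\[
Y(\xi)=\sum_{j\in\{0,1\}^m}y_j\prod_{i=1}^m\bigl(j_i\xi_i+(1-j_i)(1-\xi_i)\bigr),
\]
and it satisfies $Y(j)=y_j$. Set
\[
\sigma=4m,\qquad t=320m^4,\qquad X=\bigl(\{0,\dots,\sigma-1\}^m\bigr)^{4t}.
\]
For $x=(x_1,\dots,x_{4t})\in X$, define
\[
\addr_x(y)=\bigl(Y(x_1),\dots,Y(x_{4t})\bigr).
\]
Each $Y(x_r)$ is an integer, and $|Y(x_r)|\le\prod_i(|x_{r,i}|+|1-x_{r,i}|)\le(2\sigma)^m$. Let $\mathcal A$ be the set of $4t$-tuples of integers in this range. Both $|X|$ and $|\mathcal A|$ are $2^{O(tm\log\sigma)}\le2^{O(m^6)}$.

An \emph{exponent} is an array $e\in\{0,\dots,\sigma-1\}^{4t\times m}$, and $|e|$ is the sum of its entries. For $j\in\{0,1\}^m$, put
\[
u_{j,e}(x)=\prod_{r=1}^{4t}\prod_{i=1}^m(x_{r,i}-j_i)^{e_{r,i}} .
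\]
For each fixed $j$, these $|X|$ monomials form a basis of the space $\Q^X$ of functions on $X$, by interpolation in each variable.

Row $r$ of $e$ is \emph{open} if all its entries are at most $\sigma-2$. Let $\mu=2tm(\sigma-1)$ be the average of $|e|$. We call $e$ \emph{typical} if it has at least $2t-1$ open rows and $\bigl||e|-\mu\bigr|<t/2$. Define
\[
Z=\operatorname{span}\bigl\{u_{j,e}:\ j\in\{0,1\}^m,\ e\text{ is not typical}\bigr\}\subseteq\Q^X .
\]
This space does not depend on $y$. Finally, let $\Maj$ be the multilinear polynomial in $2t-1$ variables that agrees with the majority function on $\{0,1\}^{2t-1}$. We use two technical lemmas, proved in Appendix~\ref{app:technical}.

\begin{lemma}[Few atypical monomials]
\label{lem:few}
$\dim Z\le|X|/n$.
\end{lemma}

\begin{lemma}[Flatness of majority]
\label{lem:flat}
For $b\in\{0,1\}$, the polynomial $\Maj(b+R_1,\dots,b+R_{2t-1})-b$ is multilinear in $R_1,\dots,R_{2t-1}$, and all its monomials have degree at least $t$.
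\end{lemma}

\subsection{Proof of core lemma}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
For a typical exponent $e$, let $S(e)$ be the set of its first $2t-1$ open rows. For $x\in X$ and $a\in\mathcal A$, define
\[
G_{j,e}(x,a)=
\begin{cases}
u_{j,e}(x)\,\Maj\bigl((a_r)_{r\in S(e)}\bigr)&\text{if $e$ is typical},\\
0&\text{otherwise}.
\end{cases}
\]
We claim that for all $y$, $j$ and $e$,
\begin{equation}
\label{eq:congruence}
\Bigl(x\mapsto G_{j,e}(x,\addr_x(y))\Bigr)-y_j\,u_{j,e}\ \in\ Z .
\end{equation}

If $e$ is not typical, the left side is $-y_ju_{j,e}$, which lies in $Z$. Let $e$ be typical. Write $Y(x_r)=y_j+R_r$. Since $Y$ is multilinear and $Y(j)=y_j$, each $R_r$ is a multilinear polynomial without constant term in the variables $x_{r,i}-j_i$, $1\le i\le m$. Different rows $r$ use disjoint variables. By Lemma~\ref{lem:flat}, the left side of~\eqref{eq:congruence} is a linear combination of products
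\[
u_{j,e}\prod_{r\in S'}R_r,\qquad S'\subseteq S(e),\quad |S'|\ge t .
\]
Each such product is a linear combination of monomials $u_{j,e+e'}$, where $e'$ is a $0/1$ array supported on open rows of $e$ and $|e'|\ge t$. Because these rows are open, all entries of $e+e'$ are at most $\sigma-1$, so $e+e'$ is an exponent. Moreover,
\[
|e+e'|>\mu-t/2+t=\mu+t/2 .
\]
Hence $e+e'$ is not typical, and $u_{j,e+e'}\in Z$. This proves~\eqref{eq:congruence}.

For $u\in\Q^X$, expand $u=\sum_e c_e u_{j,e}$ and set $G_j[u]=\sum_e c_eG_{j,e}$. This is linear in $u$. By~\eqref{eq:congruence}, the function $x\mapsto G_j[u](x,\addr_x(y))$ equals $y_ju$ modulo $Z$.

Let $B=|X|-\dim Z$. Lemma~\ref{lem:few} gives $B\ge(1-1/n)|X|$. Choose a linear surjection $\Pi:\Q^X\to\Q^B$ with kernel $Z$, and a linear right inverse $\iota$ of $\Pi$. For $K=(K_j)_{j\in\{0,1\}^m}$ with $K_j\in\Q^B$, define the row vector $A_{x,a}$ by
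\[
A_{x,a}K=\sum_jG_j[\iota K_j](x,a).
\]
Then $A(y)K$ equals $\sum_jy_j\,\iota K_j$ modulo $Z$. Applying $\Pi$ gives
\[
\Pi A(y)K=\sum_jy_jK_j=(y^\top\otimes I_B)K,
\]
which is~\eqref{eq:core}. Every object above is obtained by evaluating explicit polynomials and by Gaussian elimination over $\Q$. This takes a number of bit operations polynomial in $n$, $|X|$ and $|\mathcal A|$, which is $2^{O(m^6)}$.
\end{proof}

\subsection{Proof of technical lemmas}
\label{app:technical}
\begin{proof}[Proof of Lemma~\ref{lem:few}]
Choose an exponent $e$ uniformly at random. Its $4t$ rows are independent, and each fails to be open with probability at most $m/\sigma=1/4$. If fewer than $2t-1$ rows are open, then the number of other rows exceeds its mean by at least $t$. By Hoeffding's inequality, this has probability at most $\exp(-t/2)$.

Next, $|e|$ is a sum of $4tm$ independent variables with values in $[0,\sigma]$. By Hoeffding's inequality again,
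\[
\Pr\bigl[\,\bigl||e|-\mu\bigr|\ge t/2\,\bigr]
\le2\exp\Bigl(-\frac{t}{8m\sigma^2}\Bigr)=2\exp(-2.5m).
\]
So the fraction of exponents that are not typical is at most $3\exp(-2.5m)\le4^{-m}=n^{-2}$. There are $n$ choices of $j$, so $\dim Z\le n\cdot|X|/n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The polynomial $\Maj$ vanishes at all Boolean points with fewer than $t$ ones. By M\"obius inversion, its coefficients in degrees below $t$ are zero. This is the case $b=0$. The identity $\Maj(\mathbf 1-z)=1-\Maj(z)$ holds on the Boolean cube, and both sides are multilinear, so it holds identically. Thus $\Maj(\mathbf 1+R)-1=-\Maj(-R)$, which gives the case $b=1$.
\end{proof}

\subsection{From linear to polynomial scores}
\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Split the forms into $\lceil M/B^\Delta\rceil$ batches of $B^\Delta$ forms, padding the last batch with zero forms. Index the forms of a batch by $(b_1,\dots,b_\Delta)\in\{1,\dots,B\}^\Delta$. Let $K\in(\Q^{nB})^{\otimes\Delta}$ hold, at position $((j_1,b_1),\dots,(j_\Delta,b_\Delta))$, the coefficient of $y^1_{j_1}\cdots y^\Delta_{j_\Delta}$ in form $(b_1,\dots,b_\Delta)$. Store
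\[
\bigl(A_{x^1,a^1}\otimes\dots\otimes A_{x^\Delta,a^\Delta}\bigr)K
\qquad\text{for all }x^1,\dots,x^\Delta\in X\text{ and }a^1,\dots,a^\Delta\in\mathcal A .
\]
This takes time $\Lambda^{O(\Delta)}\poly(w,\log M)$ per batch.

For each $(x^1,\dots,x^\Delta)$, the query reads the entry with $a^s=\addr_{x^s}(y^s)$ for all $s$. These entries form the vector $(A(y^1)\otimes\dots\otimes A(y^\Delta))K$. By~\eqref{eq:core},
\[
\Pi^{\otimes\Delta}\Bigl(\bigotimes_{s=1}^\Delta A(y^s)\Bigr)K
=\Bigl(\bigotimes_{s=1}^\Delta\bigl((y^s)^\top\otimes I_B\bigr)\Bigr)K ,
\]
and the right side lists the values of all forms in the batch. The total number of entries read is
\[
\lceil M/B^\Delta\rceil\,|X|^\Delta\le M(1-1/n)^{-\Delta}+|X|^\Delta\le Me^{2\Delta/n}+\Lambda^\Delta .
\]
We apply $\Pi^{\otimes\Delta}$ one tensor factor at a time (Yates's algorithm). Since $B\le|X|$, this takes $O(\Delta|X|^{\Delta+1})$ arithmetic operations per batch, or $O(\Delta|X|)$ per entry read. After clearing a common denominator of $\Pi$ and the $A_{x,a}$, all numbers involved have $w+\Delta\poly(\Lambda)$ bits.
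\end{proof}

\section{\method Details}

\subsection{The cluster test}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $J=[\theta-2\eta,\theta-\alpha/2]$. Its length is between $3\eta/2$ and $2\eta$, so the slope of $\lambda$ is between $1/\eta$ and $4/(3\eta)$. Note that $D\le6/\sqrt\alpha$ and $n-1\ge100/\alpha^4$. We use three standard facts: $|T_D|\le1$ on $[-1,1]$; $T_D(1+z)\ge1+D^2z$ for $z\ge0$; and $|T_D(z)|\le(2|z|)^D$ for $|z|\ge1$. They give the following bounds, in addition to $\varphi\ge1$.
\begin{itemize}
\item If $F\in J$, then $\varphi(F)\le2$.
\item If $F\ge\theta-\alpha/4$, then $\lambda(F)\ge1+\alpha/(4\eta)$. Hence $T_D(\lambda(F))\ge1+25/4$ and $\varphi(F)\ge36$.
\item If $F\in[0,1]$, then $F$ is within distance $3/2$ of $J$. Hence $|\lambda(F)|\le3/\eta$ and $\varphi(F)\le1+(6/\alpha)^{2D}$.
\end{itemize}
For a fixed query and key, the variables $F_b$ are independent. Each is an average of $n-1$ independent Bernoulli variables with mean $\simi(\bq,\bk)$.

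\textbf{Keys above the threshold.} Suppose that $\simi(\bq,\bk)\ge\theta$. By Hoeffding's inequality,
\[
\Pr[F_b<\theta-\alpha/4]\le\exp\bigl(-(n-1)\alpha^2/8\bigr)\le1/20 .
\]
By Markov's inequality, with probability at least $9/10$ this event occurs for at most $\ell$ of the $2\ell$ blocks. The term of $\bk$ in~\eqref{eq:score} is then at least $36^\ell$. All terms are positive, so the cluster of $\bk$ is expanded. This proves the first claim.

\textbf{Keys in the band.} Suppose that $\simi(\bq,\bk)\in[\theta-\eta,\theta-\alpha]$. Then $F_b\in J$ unless $F_b$ deviates from its mean by more than $\alpha/2$. Therefore
\[
\E\,\varphi(F_b)\le2+(6/\alpha)^{2D}\cdot2\exp(-50/\alpha^2)\le3,
\]
because $2D\ln(6/\alpha)+\ln2\le24\alpha^{-3/2}+1\le50/\alpha^2$. If all keys of a cluster $C$ lie in the band, independence of the blocks gives $\E S_C\le g\,9^\ell$. So $C$ is expanded with probability at most $g/4^\ell=1/g$. At most $M_{\mathrm{out}}$ clusters contain a key outside the band. The expected number of keys read is thus at most $M/g+gM_{\mathrm{out}}$.

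\textbf{Computing the scores.} Let $y^{(b)}\in\{0,1\}^n$ consist of a leading $1$ followed by the $n-1$ sketch bits of $\bq$ in block $b$. For a fixed key, $F_b$ is a linear form in $y^{(b)}$, where the leading coordinate supplies the constant term. The polynomial $\varphi$ has degree $2D$. Multiplying its lower-degree terms by powers of the leading coordinate expresses $\varphi(F_b)$ as a $2D$-linear form evaluated at $(y^{(b)},\dots,y^{(b)})$.

Hence each $S_C$ is a $\Delta$-linear form with $\Delta=4D\ell$. Its coefficients are known at preprocessing time, and its $\Delta$ Boolean arguments are the same for all clusters. Since $\theta$ and $\eta$ are multiples of $\alpha$, clearing one common denominator makes all coefficients integers with $O(\Delta\log(1/\alpha))$ bits. They can be computed in time $\tO(Mn^{O(\Delta)})$.

Apply Lemma~\ref{lem:tensor} to these $\lceil M/g\rceil$ forms. Here $\log n=O(\log(1/\alpha))$, so $\Lambda=2^{O(\log^6(1/\alpha))}$ and $\Lambda^{O(\Delta)}\le H$ for large $C_1$. The preprocessing time is therefore $\tO(MH)$. Also
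\[
2\Delta/n\le0.48\,\alpha^{7/2}\ell\le(\ell\ln2)/2,
\]
so $e^{2\Delta/n}\le\sqrt g$. A query reads $O(M/\sqrt g+H)$ entries and spends time $\tO(1)$ on each. Adding the cost of the expansions proves the second claim.
\end{proof}

\subsection{Threshold search}
\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $\ell=\lfloor2\gamma\log N/\kappa_\alpha\rfloor$ and $g=2^\ell$. Then
\begin{equation}
\label{eq:g}
g^{\kappa_\alpha/2}\le N^\gamma
\qquad\text{and}\qquad
\sqrt g\ge N^{\gamma/\kappa_\alpha}/\sqrt2 .
\end{equation}
If $\ell=0$, scanning all keys meets the claimed bound. Otherwise set
\[
\eta=\alpha\lceil\alpha^{-2/3}\rceil,\qquad s=\lceil2\ell/\eta\rceil,\qquad L=\lceil\theta^{-s}\rceil .
\]
We have $\alpha^{1/3}\le\eta\le1$ and $\eta/\alpha\le2\alpha^{-2/3}$. Since $\theta\ge1/4$, we also have $L\le2\theta^{-s}\le2g^{6/\eta}$. With $H$ as in Lemma~\ref{lem:test} and $C_2$ large,
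\begin{equation}
\label{eq:overhead}
LHg\le g^{\kappa_\alpha/2}\le N^\gamma .
\end{equation}

Build $L$ independent hash tables. Each draws $s$ independent sketches and places every key in the bucket named by its $s$ bits. Apply Lemma~\ref{lem:test} to each nonempty bucket, with fresh randomness. This takes time $\tO(LNH)\le\tO(N^{1+\gamma})$. In each table, a query runs the cluster test on the bucket named by its own $s$ bits.

A key lies in the bucket of the query with probability $\simi(\bq,\bk)^s$ in each table. If $\simi(\bq,\bk)\ge\theta$, this happens in some table with probability at least $1-1/e$. The key is thus read with probability at least $0.9(1-1/e)>1/2$.

For the running time, we count the expected number of visited buckets containing a given key. It is at most $L$ for every key. It is at most $2$ if $\simi(\bq,\bk)\le\theta$. If $\simi(\bq,\bk)<\theta-\eta$, it is at most $2(1-\eta)^s\le2g^{-2}$. Summing over the visited buckets,
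\[
\E\sum M\le2N+LN_{\mathrm{near}},
\qquad
\E\sum M_{\mathrm{out}}\le2N/g^2+LN_{\mathrm{near}} .
\]
Condition on the hash tables and apply the second claim of Lemma~\ref{lem:test}. The expected query time is
\[
\tO\bigl(N/\sqrt g+LH+gLN_{\mathrm{near}}\bigr).
\]
The lemma follows from~\eqref{eq:g} and~\eqref{eq:overhead}.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Attention}
\begin{proof}[Proof of Theorem~\ref{thm:attention}]
If $\epsilon<1/N$ or $N<200$, exact attention meets the time bound. So assume $\epsilon\ge1/N$ and $N\ge200$. Let $\rho=c\ln N$. We first build a sampler and analyze it for one fixed query. We then average independent samplers.

\textbf{Perturbed keys.} Draw independent standard exponential variables $E_i$, and let $G_i=-\ln E_i$. Let $I$ maximize $z_i=\bq^\top\bk_i+G_i$. Equivalently, $I$ minimizes $E_i/p_i$. These ratios are independent exponential variables with rates $p_i$. Hence $\Pr[I=i]=p_i$, and their minimum $\tau$ has mean $1$.

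Given $I$ and $\tau$, each other ratio is $\tau$ plus an exponential variable with rate $p_i$. It is at most $\sqrt N\tau$ with probability at most $p_i(\sqrt N-1)\tau$. Summing over $i$ and averaging over $\tau$ gives
\begin{equation}
\label{eq:near}
\E\,\bigl|\{i:\ z_i\ge z_I-\tfrac12\ln N\}\bigr|\le\sqrt N .
\end{equation}

Since $\rho\ge3\ln N$, the probability that some $|G_i|$ exceeds $\rho$ is at most $2/N^2\le\epsilon/100$. In that case the sampler always outputs zero. Otherwise define unit vectors in $\R^{d+3}$ by
\[
\widetilde\bk_i=\Bigl(\frac{\bk_i}2,\ \frac{G_i}{2\rho},\ *,\ 0\Bigr),
\qquad
\widetilde\bq=\Bigl(\frac{\bq}{2\rho},\ \frac12,\ 0,\ *\Bigr),
\]
where each $*$ is the nonnegative number that makes the norm one. Their inner product is $z_i/(4\rho)\in[-1/2,1/2]$. As the sketch, use the side of a uniformly random hyperplane through the origin~\citep{charikar}. The similarity of the query to key $i$ is then
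\[
a_i=\frac12+\frac1\pi\arcsin\frac{z_i}{4\rho}\in\Bigl[\frac13,\frac23\Bigr],
\qquad\text{and}\qquad
a_I-a_i\ge\frac{z_I-z_i}{4\pi\rho}.
\]
Set $\alpha=1/\lceil16\pi c\rceil$. Then
\begin{equation}
\label{eq:gap}
a_i>a_I-2\alpha\quad\Longrightarrow\quad z_i\ge z_I-\tfrac12\ln N .
\end{equation}

\textbf{One sampler.} For each multiple $\theta$ of $\alpha$ in $[1/4,1]$, build $\lceil\log(50/\epsilon)\rceil$ independent copies of the structure of Lemma~\ref{lem:search}. A query tries the thresholds in decreasing order, running all copies for each. It stops at the first $\theta$ for which it has read a key with $a_i\ge\theta$. It then outputs the value of the most similar key read.

Let $\theta^*$ be the largest multiple of $\alpha$ that is at most $a_I$. Then $\theta^*>1/3-\alpha>1/4$. The search cannot stop before $\theta^*$. At $\theta^*$ it reads key $I$ with probability at least $1-\epsilon/50$, and in that case it outputs $\bv_I$.

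For every $\theta\ge\theta^*$, a key with $a_i>\theta-\alpha$ has $a_i>a_I-2\alpha$. By~\eqref{eq:gap}, the number $N_{\mathrm{near}}$ for such a threshold is at most the count in~\eqref{eq:near}. Apply Lemma~\ref{lem:search} conditionally on the $G_i$, and then average over them. Since $N^{\gamma+1/2}\le N^{3/4}\le N^{1-\gamma/\kappa_\alpha}$, the expected time spent on thresholds $\theta\ge\theta^*$ is at most some
\[
T_0=\tO\bigl(N^{1-\gamma/\kappa_\alpha}\log(50/\epsilon)\bigr)
\]
that does not depend on $\bq$. We halt the sampler after time $50T_0/\epsilon$, and output zero if it has no answer. By Markov's inequality and a union bound, the output differs from $\bv_I$ with probability at most
\[
\epsilon/100+\epsilon/50+\epsilon/50=\epsilon/20 .
\]
The output always has norm at most $1$, and $\E\bv_I=\bo(\bq)$. So the mean of the output is within $\epsilon/10$ of $\bo(\bq)$.

\textbf{All queries at once.} Round each coordinate of the query toward zero to a multiple of $\epsilon/(8\sqrt d)$. The norm does not increase, and each logit changes by at most $\epsilon/8$. So $\bo$ changes by at most $e^{\epsilon/4}-1\le\epsilon/3$. The number of rounded queries is at most $P=(1+16\rho\sqrt d/\epsilon)^d$.

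Build $R=\lceil32\epsilon^{-2}\ln(NP)\rceil$ independent samplers. All their randomness is drawn during preprocessing. Let $\widehat\bo$ be the average of their outputs on the rounded query. For a fixed rounded query,
\[
\E\|\widehat\bo-\E\widehat\bo\|\le1/\sqrt R\le\epsilon/4 .
\]
Changing one sampler changes $\widehat\bo$ by at most $2/R$. McDiarmid's inequality therefore gives
\[
\Pr\bigl[\|\widehat\bo-\E\widehat\bo\|>\epsilon/2\bigr]\le\exp(-R\epsilon^2/32)\le\frac1{NP}.
\]
By a union bound, with probability at least $1-1/N$ every query has error at most $\epsilon/3+\epsilon/10+\epsilon/2<\epsilon$.

The query time is $O(RT_0/\epsilon)$, and the preprocessing time is $\tO(RN^{1+\gamma}\log(50/\epsilon))$. Since $1/\alpha=\Theta(c)$ and $c\ge3$, both meet the stated bounds for large $C_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantized}]
Let the logits be $\nu$ times the inner products, and put $\nu_0=\ln(8N/\epsilon)\le5\ln N$. The inner products are integers. So for every $\nu\ge\nu_0$, the keys that do not maximize the inner product have total weight at most $Ne^{-\nu_0}=\epsilon/8$. The weights are then within $\epsilon/4$ in $\ell_1$ of the uniform distribution on the maximizers. Replacing $\nu$ by $\min\{\nu,\nu_0\}$ thus changes the output by at most $\epsilon/2$. After this replacement, the product of the norms is at most $\nu_0b^2d\le5b^2d\ln N$. Apply Theorem~\ref{thm:attention} with error $\epsilon/2$.
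\end{proof}

\subsection{Near neighbor search}
\begin{proof}[Proof of Theorem~\ref{thm:ann}]
We round random Fourier features~\citep{rr}. Draw $\boldsymbol w\sim\mathcal N(0,r^{-2}I)$, a uniform $\phi\in[0,2\pi]$, and uniform $u,u'\in[-1,1]$, all independently. Set
\[
h(\bq)=\mathbf 1[\cos(\boldsymbol w^\top\bq+\phi)\ge u],
\qquad
h'(\bk)=\mathbf 1[\cos(\boldsymbol w^\top\bk+\phi)\ge u'].
\]
Averaging over $u$ and $u'$, then over $\phi$, and then over $\boldsymbol w$ gives
\[
\simi(\bq,\bk)=f(\|\bq-\bk\|),
\qquad
f(z)=\tfrac12+\tfrac14e^{-z^2/(2r^2)} .
\]
The function $f$ is decreasing, and
\[
f(r)-f((1+\epsilon)r)\ge\tfrac14e^{-1/2}(1-e^{-\epsilon})\ge\epsilon/11 .
\]
Let $\alpha=1/\lceil22/\epsilon\rceil$, and let $\theta$ be the largest multiple of $\alpha$ that is at most $f(r)$. Then $\theta\ge1/4$. Every point within distance $r$ has $\simi\ge\theta$. Every point with $\simi>\theta-\alpha$ is within distance $(1+\epsilon)r$, and so is a valid answer.

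A query first checks $\lceil3\sqrt N\rceil$ random data points. If $N_{\mathrm{near}}>\sqrt N$, this finds an answer with probability at least $1-e^{-3}$. It then runs three independent copies of the structure of Lemma~\ref{lem:search} and checks the points that they read. It halts them after ten times the bound on their total expected time for $N_{\mathrm{near}}=\sqrt N$. If $N_{\mathrm{near}}\le\sqrt N$ and some point is within distance $r$, this step fails with probability at most $1/8+1/10<1/3$. The total time is $\tO(N^{1-\gamma/\kappa_\alpha})$, and $1/\alpha=\Theta(1/\epsilon)$.
\end{proof}

\subsection{The planted instance}
\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Use a uniformly random coordinate as the sketch, so that $\simi$ is the fraction of coordinates on which two vectors agree. Since $d=\omega(\log N)$, Hoeffding's inequality and a union bound give the following with probability $1-o(1)$. The planted point has similarity at least $1/2+\beta/4$, and every other point has similarity within $\beta/8$ of $1/2$. Condition on this event.

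Let $\alpha=1/\lceil16/\beta\rceil$, so that $\beta/17\le\alpha\le\beta/16$. Let $\eta=8\alpha$, and let $\theta$ be the largest multiple of $\alpha$ that is at most $1/2+\beta/4$. Then
\[
\theta-\alpha\ge\tfrac12+\tfrac\beta8,
\qquad
\theta-\eta\le\tfrac12+\tfrac\beta4-\tfrac{8\beta}{17}\le\tfrac12-\tfrac\beta8 .
\]
So the planted point has similarity at least $\theta$, and all other points lie in the band.

Apply Lemma~\ref{lem:test} to the whole list in its original order. Here $M_{\mathrm{out}}=1$ and $H=g^{\kappa'}$, where $\kappa'=C_1\sqrt8\log^6(1/\alpha)=O(\log^6(2/\beta))$. Take $\ell=\lfloor\gamma\log N/\kappa'\rfloor$, so that $g\le H\le N^\gamma$. The preprocessing time is $N^{1+\gamma+o(1)}$, and the expected query time is at most $N^{1-\gamma/(2\kappa')+o(1)}$. Halt after ten times this bound, and return the most similar point read. This is the planted point with probability at least $9/10-1/10-o(1)$, which exceeds $2/3$ for large $N$.
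\end{proof}

\end{document}
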